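# Gain-scheduled synchronization of linear networks under nonconstant analytic scheduling: detectability is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a network of linear parameter varying agents can be synchronized by consensus gains that depend only on the current value of a scalar parameter. The graph is directed, and each link carries its own partial output. We assume that the state matrix is analytic in the parameter, and that the scheduling signals form a compact shift-invariant family of nonconstant analytic functions. We prove that a polynomial schedule giving exponential synchronization and a finite $H_\infty$ disagreement gain exists if and only if each strongly connected component is detectable along these signals. No nonlinear or dynamic protocol that leaves a synchronized network undisturbed can work under a weaker condition. The parameter need not be slow, and the problem need not be solvable at any frozen parameter value.

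## 1 Introduction

Ugrinovskii [19] studied synchronization of parameter varying agents by consensus protocols whose gains are continuous functions of a common signal $\rho(t)$. His design solves matrix inequalities at frozen values of $\rho$, interpolates the solutions, and requires $|\dot\rho|$ to be small enough. In his example, $\rho$ is generated by a chaotic master system. It violates the rate bound, yet the simulated agents synchronize. This suggests a question: *if the parameter keeps moving, which networks can be synchronized by gains that see only its current value?*

Two restrictions make the answer unclear. The first is the absence of memory. Observers for general detectable time-varying or bilinear systems obtain their gains from a differential Riccati or Lyapunov equation, and so use the past of $\rho$ [14, 16]. Gain-scheduled designs often require $\dot\rho$, which is removed by restricting the Lyapunov matrices [2] or by adding a filter [10]. The benefit of parameter history in discrete time is examined in [12].

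The second restriction is that each agent uses only its own innovations. Even for a time-invariant plant, detectability of the stacked error system is necessary but not sufficient for constant local gains to exist [17, 18]. The exact results in [13, 20] concern time-invariant plants, and use additional dynamics and the exchange of full estimates. Decentralized fixed modes can be removed by time-varying controllers [1, 5], but these have a clock and internal states. Memoryless feedback with a clock is the subject of Brockett's problem [4]; a sufficient condition for its decentralized version is given in [15].

We show that, for analytic models and compact families of nonconstant analytic signals, neither restriction affects solvability or the supremum of attainable decay rates. The motion of $\rho$ through a finely structured schedule replaces the clock and the memory, and lets the agents pass innovations to one another. To our knowledge, the result is new even for one agent. It is an existence theorem: the gains can be large, and we do not prescribe the $H_\infty$ level.

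The construction borrows several ideas: vibrational control [11], signalling through the plant [8], confinement by frequent projections [6], nullification by memoryless feedback [3], and polynomial approximation in an unknown pulse strength [9]. The added difficulty here is that the timing of the pulses is dictated by an unknown signal, which may reverse direction in the middle of a sequence.

Section 2 states the problem and Section 3 solves it. Section 4 gives rank tests, Section 5 returns to the example of [19], and Section 6 concludes. The main proofs are in the Appendix.

**Notation.** The norm $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_2$ is the norm of $L_2[0,\infty)$, a prime denotes transposition, and $\otimes$ is the Kronecker product. Projections may be oblique. We write $\rho_t=\rho(t+\cdot)$.

## 2 Problem formulation

### 2.1 The network and its scheduling signals

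Consider a directed graph on $\{1,\dots,N\}$ without self-loops, and let $\mathbf V_i$ be the set of nodes that transmit to $i$. Following [19], the reference, the agents and their measurements are

$$
\begin{aligned}
\dot x&=A(\rho)x+B_0w_0, & \dot x_i&=A(\rho)x_i+u_i+B_iw_i,\\
y_i&=C_ix+D_iw_i, & v_{ij}&=H_{ij}x_j+G_{ij}w_{ij},\quad j\in\mathbf V_i ,
\end{aligned}\tag{1}
$$

with $x,x_i,u_i\in\mathbf R^n$. Edges with $H_{ij}=0$ are deleted. The protocol is

$$
u_i=L_i(\rho(t))(y_i-C_ix_i)+\sum_{j\in\mathbf V_i}K_{ij}(\rho(t))(v_{ij}-H_{ij}x_i).\tag{2}
$$

The signal $\rho$ takes values in a compact interval $\Gamma$ and belongs to a nonempty family $\mathcal R$.

**Assumption 1.** The function $A$ is real analytic on a neighbourhood of $\Gamma$.

**Assumption 2.** The family $\mathcal R$ consists of nonconstant real analytic functions $\mathbf R\to\Gamma$. It is invariant under time shifts, and compact under locally uniform convergence of all derivatives.

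Bilinear agents, $A(r)=A_0+r\Delta$, satisfy Assumption 1. Assumption 2 holds when $\rho$ is an analytic output of an analytic differential equation on a compact invariant set, provided the output is constant on no trajectory. Such signals can be periodic, quasiperiodic or chaotic.

### 2.2 The synchronization problem

Let $e_i=x-x_i$. Let $\mathbf e$ and $\mathbf w$ collect all errors and all disturbances. Fix $Q>0$, and let $\Psi(\mathbf e)=\frac1N\sum_i\sum_{j\in\mathbf V_i}\|e_i-e_j\|^2$.

**Definition 1.** A schedule achieves *strong robust synchronization* if there are $c,\omega,\gamma>0$ such that, for all $\rho\in\mathcal R$ and all initial states:

1. $\|\mathbf e(t)\|\le ce^{-\omega t}\|\mathbf e(0)\|$ when $\mathbf w=0$;
2. $\int_0^\infty(\frac1N\mathbf e'Q\mathbf e+\Psi(\mathbf e))\,dt\le\gamma^2(\|\mathbf e(0)\|^2+\|\mathbf w\|_2^2)$ for all $\mathbf w\in L_2$;
3. $\mathbf e(t)\to0$ for all $\mathbf w\in L_2$.

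This is the notion of [19], with $\gamma$ left free.

We compare (2) with *general protocols*. In these, $u_i$ is any causal function of $x_i$, $y_i$ and $v_{ij}$, $j\in\mathbf V_i$. It may also depend on time and on the entire signal $\rho$. We impose two requirements for $\mathbf w=0$. First, the network has a unique solution, as does every group of agents that receives nothing from the others. Second, $\mathbf e(0)=0$ implies $\mathbf e\equiv0$.

Let $S$ be a strongly connected component, and let $e=(e_i)_{i\in S}$. Define $\mathcal C_Se$ by stacking the innovations

$$
C_ie_i,\qquad H_{ij}(e_i-e_j),\qquad i\in S,\ j\in\mathbf V_i,\tag{3}
$$

where $e_j=0$ for $j\notin S$.

**Definition 2.** A *hidden motion* of $S$ is a solution of $\dot e=(I\otimes A(\rho))e$, with $\rho\in\mathcal R$, such that $\mathcal C_Se\equiv0$.

A linear system driven by $\rho$ is called *stable* if it is exponentially stable uniformly over $\mathcal R$. A pair $(F,C)$ is called *detectable* if there are $c,\alpha>0$ with the following property. For all $\rho\in\mathcal R$ and $T>0$, every solution of $\dot z=Fz$ with $Cz=0$ on $[0,T]$ satisfies $\|z(T)\|\le ce^{-\alpha T}\|z(0)\|$.

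## 3 The main results

We first replace the history of $\rho$ by the pair $(\rho,\dot\rho)$ in a centralized observer. We then find which projections the agents can perform jointly. These projections remove both $\dot\rho$ and the centralization. Assumption 2 is in force throughout.

### 3.1 Eliminating the history of the parameter

**Theorem 1.** *Let $F(r)$ and $C(r)$ be analytic near $\Gamma$, and let $(F,C)$ be detectable. Then there is a continuous function $L(r,v)$ such that*

$$\dot z=\big(F(\rho)+L(\rho,\dot\rho)C(\rho)\big)z$$

*is stable.*

The proof uses the measured part of the error as a temporary register. Over a short interval, the logarithm of its magnitude accumulates a linear combination of derivatives of the speed of $\rho$.

### 3.2 Projections composed of local corrections

Fix a component $S$. Put $\mathcal X=(\mathbf R^n)^S$ and $\mathcal K=\ker\mathcal C_S$. Let $\mathcal X_i\subset\mathcal X$ be the coordinate subspace of agent $i$, and let $\mathcal Y_i$ be the span of its rows in (3).

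Call a matrix *local* if it is a sum of terms $bc$ with $b\in\mathcal X_i$ and $c\in\mathcal Y_i$ for some $i$. With disturbances and external errors set to zero, the protocols (2) produce exactly the equations

$$
\dot e=(F(\rho)-U(\rho))e,\qquad F=I\otimes A,\quad U(r)\text{ local}.\tag{4}
$$

A *pulse* is a single term $E=bc$ of this kind with $cb=1$. It satisfies

$$
\exp(-tE)=I-(1-e^{-t})E .\tag{5}
$$

Thus its effect is bounded however long it lasts, and tends to $I-E$. A *word* is a finite product of matrices $I-E$. Every word fixes $\mathcal K$ pointwise.

Call $S$ *grounded* if one of its agents has $C_i\ne0$ or a neighbour outside $S$.

**Lemma 1.** *If $S$ is grounded, then some word $\Pi_0$ is a projection onto $\mathcal K$.*

A *timed word* is a finite product of factors $I-E$ and $I-(1-\xi^\kappa)E$. Here $\xi$ is a variable and the exponents $\kappa$ are nonnegative integers. In the construction below, $\xi=e^{-1/|\dot\rho|}$.

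**Lemma 2.** *Let $S$ be grounded, and let $\Pi(\xi)$ be a matrix polynomial whose values are projections onto $\mathcal K$. Then $\Pi=\frac1q\sum_{a=1}^qW_a$ for some timed words $W_a$ whose values are also projections onto $\mathcal K$.*

### 3.3 Synchronization by memoryless local schedules

**Theorem 2.** *Let $S$ be grounded and $F$ continuous. Let $\Pi(r,v)$ be a continuous family of projections onto $\mathcal K$ such that*

$$
\dot z=\Pi(\rho,\dot\rho)F(\rho)z,\qquad z\in\mathcal K,\tag{6}
$$

*is stable. Then (4) is stable for some polynomial $U$ with local values.*

Theorems 1 and 2 lead to our main result.

**Theorem 3.** *Under Assumptions 1 and 2, the following are equivalent.*

- *(a) There are polynomial schedules $L_i$, $K_{ij}$ for which (2) achieves strong robust synchronization.*
- *(b) For each $\rho\in\mathcal R$, some general protocol gives $\mathbf e(t)\to0$ from all initial states when $\mathbf w=0$.*
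- *(c) Every hidden motion of every strongly connected component tends to zero as $t\to\infty$.*

Condition (c) is equivalent to detectability of all the pairs $(I\otimes A,\mathcal C_S)$; see Section 7.6.

**Corollary 1.** *Under Assumptions 1 and 2, let $\alpha\ge0$. If $e^{\alpha t}e(t)\to0$ for every hidden motion, then (a) holds with a decay rate $\omega>\alpha$. Otherwise no general protocol ensures $e^{\alpha t}\mathbf e(t)\to0$ for all signals and initial states.*

The Lipschitz nonlinearity of [19] can be retained when the innovations determine the errors.

**Corollary 2.** *Let Assumption 2 hold, let $A$ be continuous, and let $\ker\mathcal C_S=\{0\}$ for every component. Add globally Lipschitz terms $\phi(x)$ and $\phi(x_i)$ to the state equations in (1). Then (a) holds.*

**Remark 1.** The schedule depends on $\mathcal R$, and hence on how fast its signals are. However, no condition requires that speed to be small. The proof gives no useful bound on $\gamma$ or on the degree of the schedule, and it assumes that $\rho$ is measured exactly.

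## 4 Application to bilinear and periodically scheduled systems

Under Assumptions 1 and 2, condition (c) often reduces to a rank test. Suppose that, for each component $S$ and at least one $r\in\Gamma$,

$$
\operatorname{rank}\begin{bmatrix}\mathcal C_S\\ \mathcal C_S(I\otimes A(r))\end{bmatrix}=n|S| .
$$

Then this holds for all but finitely many $r$. Differentiating $\mathcal C_Se\equiv0$ shows that all hidden motions vanish, so every decay rate is attainable.

Next, let $\mathcal R$ consist of the shifts of one $T$-periodic signal. Let $\Phi(t)$ be the fundamental matrix of $I\otimes A(\rho)$, with $\Phi(0)=I$, and put $\mathcal W_S=\int_0^T\Phi'\mathcal C_S'\mathcal C_S\Phi\,dt$. By analyticity, $\ker\mathcal W_S$ is the set of initial values of hidden motions. It is invariant under $\Phi(T)$. Hence a schedule exists if and only if

$$
\operatorname{rank}\begin{bmatrix}\Phi(T)-\lambda I\\ \mathcal W_S\end{bmatrix}=n|S|\qquad\text{for all }S\text{ and all complex }|\lambda|\ge1 .
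$$

The following two examples show why the motion of $\rho$ matters.

**A system with no detectable frozen model.** Let $N=1$, and

$$
A(r)=\begin{bmatrix}1&1&r\\0&1&0\\0&0&1\end{bmatrix},\qquad C_1=\begin{bmatrix}1&0&0\end{bmatrix}.
$$

The vector $(0,r,-1)'$ is an unobservable eigenvector. Every frozen closed loop therefore has the eigenvalue $1$, and there are no frozen designs to interpolate. However, a hidden motion satisfies $e^{(1)}\equiv0$ and $e^{(2)}(0)+\rho(t)e^{(3)}(0)\equiv0$, so it vanishes. A polynomial gain $L_1(\rho)$ thus attains any prescribed decay rate.

**A network with no frozen local design.** Let $N=n=2$, $A=C_1=H_{12}=I$, $C_2=0$ and $H_{21}=[1\ \ 0]$. Then $\mathcal K=\{0\}$, so Theorem 3 provides a schedule. Writing $e_1=(p,q)'$ and $e_2=(a,b)'$, a word as in Lemma 1 is

$$
q\leftarrow0;\quad p\leftarrow a-b;\quad (a,b)\leftarrow(a,b)-(a-p)(1,1);\quad p\leftarrow0;\quad a\leftarrow p .
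$$

Here agent 1 deliberately displaces its state to reveal $b$ to agent 2.

For constant $\rho$, choose $f\ne0$ with $f'K_{21}(\rho)=0$. Then $f'e_2$ grows like $e^t$. Consequently, (c) no longer implies (a) if $\mathcal R$ is allowed to contain a constant signal.

## 5 Example: master-slave synchronization of chaotic oscillators

The master system in [19] is the unified chaotic system

$$
\dot x=\begin{bmatrix}-a&a\\c-\rho&d\end{bmatrix}x,\qquad
\dot\rho=-\frac{8+\vartheta}{3}\rho+x^{(1)}x^{(2)},
$$

where $a=25\vartheta+10$, $c=28-35\vartheta$ and $d=29\vartheta-1$. We take $\vartheta\in[0,1]$ to be known.

Let $\mathcal R$ be generated by any compact invariant set that contains no equilibrium. If $\rho$ were constant on a trajectory in this set, then $x$ would be a solution, bounded on $\mathbf R$, of a planar time-invariant system with trace $4\vartheta-11\ne0$. Such a solution is constant. Hence Assumption 2 holds.

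For any nonzero row $f=[f_1\ \ f_2]$,

$$
\det\begin{bmatrix}f\\fA(r)\end{bmatrix}=af_1^2+(a+d)f_1f_2+(r-c)f_2^2
$$

vanishes for at most one $r$. So any solution of $\dot z=A(\rho)z$ with $fz\equiv0$ is zero. It follows that a grounded component has no nonzero hidden motion.

Therefore, **if every agent is reachable from an agent with $C_i\neq0$, then polynomial schedules synchronize the network at any prescribed rate**. This holds for arbitrary nonzero matrices $H_{ij}$ and without a rate condition.

The conclusion covers periodic orbits and chaotic invariant sets without equilibria. It does not cover the whole Lorenz attractor, which contains the origin.

## 6 Conclusion

For analytic linear models driven by a compact shift-invariant family of nonconstant analytic signals, the protocol of [19] can synchronize exactly the networks whose components are detectable. Memory and nonlinearity enlarge neither this class nor the supremum of attainable decay rates. We leave open how much they improve the optimal $H_\infty$ level, and how far analyticity can be relaxed.

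## 7 Appendix

### 7.1 Two preliminary lemmas

By compactness and shift invariance, each derivative of $\rho$ is bounded uniformly over $\mathcal R$. Let $\nu$ bound $|\dot\rho|$.

**Lemma 3.** *(i) For each $T$ there is $m_T$ such that, for every $\rho\in\mathcal R$, any interval of length $T$ splits into at most $m_T$ intervals inside which $\dot\rho$ and $\ddot\rho$ do not vanish.*

*(ii) Let $\theta(h)$ be the supremum of the lengths of intervals on which some $\rho\in\mathcal R$ has oscillation at most $h$. Then $\theta(h)\to0$ as $h\to0$.*

*Proof.* If (i) fails, then for each $k$ there is a signal whose first or second derivative has $k$ zeros in $[0,1/k]$. By Rolle's theorem, a limit of these signals has all derivatives of order at least two equal to zero at $0$. It is analytic and bounded, hence constant. If (ii) fails, a limit of signals is constant on an interval, hence everywhere. Both conclusions contradict Assumption 2. $\square$

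We use two standard facts about systems with bounded coefficients. Such a system is stable if, for some $T$, its transition matrices over $[0,T]$ have norms bounded by a number less than one. Also, by Gronwall's inequality, stability survives perturbations whose norms have uniformly small integrals over unit intervals.

In a unit interval, $\rho$ spends time at most $m_1\theta(2h)$ within distance $h$ of a given value. This yields the following principle.

**(R)** Stability survives uniformly small changes of the coefficients. It also survives changes of a given size confined to sufficiently small neighbourhoods of finitely many values of $\rho$.

**Lemma 4.** *Let $(F,C)$ be a detectable pair depending continuously on $(\rho,\dot\rho)$. There are a continuous positive definite matrix function $X$ on $\mathcal R$ and constants $\beta,\kappa>0$ such that $V=z'X(\rho_t)z$ satisfies*

$$\dot V\le-\beta V+\kappa\|Cz\|^2$$

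*along solutions of $\dot z=Fz$.*

*Proof.* Choose $T$ with $ce^{-\alpha T}\le1/2$. Consider the compact set of pairs $(\rho,z(0))$ with $\|z(0)\|=1$ and $\|z(T)\|^2\ge1/2$. On this set $\int_0^T\|Cz\|^2dt$ is positive. Hence, for some $\kappa_0>0$, every solution satisfies

$$\|z(T)\|^2\le\tfrac12\|z(0)\|^2+\kappa_0\int_0^T\|Cz\|^2dt .$$

Define

$$V(t)=\int_{t-T}^t\Big(\|z(s)\|^2+\kappa_0(s-t+T)\|Cz(s)\|^2\Big)ds .$$

This is a positive definite quadratic form in $z(t)$ that depends continuously on $\rho_t$. Differentiation gives

$$\dot V\le-\tfrac12\|z(t-T)\|^2+\kappa_0T\|Cz(t)\|^2 .$$

Finally, $V(t)$ is at most a constant times $\|z(t-T)\|^2$. $\square$

### 7.2 Proof of Theorem 1

**Step 1: a normal form.** Outside a finite set, the orthogonal projection $P(r)$ onto $\ker C(r)$ has entries that are quotients of analytic functions. They are bounded, so $P$ extends analytically to $\Gamma$. The transport equation $dM/dr=[dP/dr,P]M$ [7, Ch. II, §4.2], started from a basis adapted to $P$, gives an analytic invertible matrix $M(r)$ with

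$$C(r)M(r)=[D(r)\ \ 0].$$

Here $D(r)$ has full column rank outside a finite set.

Put $z=M(\rho)\begin{bmatrix}y\\ \eta\end{bmatrix}$. The new state matrix is continuous in $(\rho,\dot\rho)$, and the system is detectable from $y$. It suffices to find a continuous stabilizing injection $\hat L(\rho,\dot\rho)y$. Indeed, by (R) we can then take $L=M\hat L(D'D)^{-1}D'$, cut off continuously near the exceptional values.

If $y$ or $\eta$ is absent, the claim is immediate. Otherwise, use part of the injection to cancel the first block column of the state matrix. It remains to stabilize

$$
\dot y=F_{12}\eta+k(\rho,\dot\rho)y,\qquad \dot\eta=F_{22}\eta+\ell(\rho,\dot\rho)y,\tag{7}
$$

where $k$ is scalar.

The free system, with $k=0$ and $\ell=0$, is still detectable from $y$. Apply Lemma 4 to it and put $G=X_{22}^{-1}X_{21}$. Completing the square shows that the map $(y,\eta)\mapsto(0,\eta+G(\rho_t)y)$ does not increase $V$.

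**Step 2: an ideal system with resets.** Let $h>0$ and $\delta=h/20$. A *crossing* is a time at which $\rho\in h\mathbf Z$. It is *fast* if $|\dot\rho|\ge6\delta$, and *slow* otherwise. Let the state follow the free system between crossings, and at each crossing apply

$$
(y,\eta)\mapsto(\zeta y,\ \eta+\chi G(\rho_t)y).\tag{8}
$$

At fast crossings $(\zeta,\chi)=(0,1)$. At slow crossings $(\zeta,\chi)\in[0,1]^2$ is arbitrary.

An interval of length $3$ contains at most $m_3$ slow crossings. To see this, consider one of the pieces from Lemma 3(i). Within it, the set $\{|\dot\rho|<6\delta\}$ is an interval on which $\rho$ is strictly monotone and moves by at most $18\delta<h$. It follows that, for small $h$, successive fast crossings are at most $\tau=(m_3+1)\theta(h)<1$ apart.

Let $z_0$ be the state just after a fast crossing, so that its $y$ component is zero. At most $m_3$ resets occur before the next fast crossing, and none increases $\|y\|$. Until then,

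$$\|y\|=O(\tau)\|z_0\|,\qquad z=z_0+O(\tau)\|z_0\|,$$

with constants independent of $h$. Here and below $z$ stands for $(y,\eta)$.

Thus $\dot V\le(-\beta+O(\tau^2))V$ between crossings. A slow reset multiplies $V$ by at most $1+O(\tau)$, and a fast reset does not increase it. We can therefore fix $h$ so small that

$$
V(t_1^-)\le e^{-\beta/2}V(t_0^-)\tag{9}
$$

for all fast crossings $t_0,t_1$ with $1\le t_1-t_0\le2$.

**Step 3: gains that approximate the resets.** We treat upward crossings of a level $r\in h\mathbf Z\cap\Gamma$. Downward crossings are treated by replacing $\rho$ with $-\rho$. Let

$$\Omega=\{\rho\in\mathcal R:\rho(0)=r,\ \dot\rho(0)\ge\delta\}.$$

If this compact set is empty, no gain is needed.

For $\rho\in\Omega$ and small $s$, let $v_\rho(s)$ be the speed at which the signal passes $r+s$. The derivatives of $v_\rho$ are uniformly bounded, and $J_j(\rho)=v_\rho^{(j)}(0)$ is continuous on $\Omega$. Through the equation $\dot\rho=v_\rho(\rho-r)$, the numbers $J_j(\rho)$ determine the Taylor series of $\rho$. By analyticity, they separate the points of $\Omega$.

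Fix $\varepsilon>0$. The Stone–Weierstrass theorem gives an integer $l$, vectors $\lambda_a$ and matrices $G_a$ such that

$$
\Big\|G-\sum_{a=1}^qG_ae^{\lambda_a'J}\Big\|\le\varepsilon\ \text{ on }\Omega,\qquad J=(J_0,\dots,J_l)' .\tag{10}
$$

Take a small $\mu\in(0,h)$, and divide $[0,\mu]$ into equal consecutive intervals $I_0,\dots,I_{2q+1}$. Let $\varphi_j\ge0$ be continuous, supported in $I_j$, and of integral one.

Put $\lambda_0=0$. Choose a continuous function $\psi$, supported in $I_1\cup I_3\cup\dots\cup I_{2q-1}$, such that

$$\int_{I_{2a-1}}\psi p\,ds=(\lambda_a-\lambda_{a-1})'\,\big(p(0),\dots,p^{(l)}(0)\big)'$$

for all polynomials $p$ of degree at most $l$. Rescaling fixed functions with prescribed moments gives such a $\psi$ with $\int|\psi|=O(\mu^{-l})$. By Taylor's theorem,

$$
\int_{I_{2a-1}}\psi v_\rho\,ds=(\lambda_a-\lambda_{a-1})'J(\rho)+O(\mu).\tag{11}
$$

In the rest of this proof, constants may depend on $h$ and on the data in (10), but not on $\mu$ or $\rho$.

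Let $\chi_j(v)$ equal $0$ for $v\le j\delta$, equal $1$ for $v\ge(j+1)\delta$, and be affine in between. With $\Lambda=\nu\int|\psi|$, define

$$
\begin{aligned}
k(r+s,v)&=\chi_3(v)\big(\Lambda\varphi_0(s)v+\psi(s)v^2\big)-(2\Lambda+1/\mu)\chi_1(v)\varphi_{2q+1}(s)v,\\
\ell(r+s,v)&=\chi_5(v)e^{-\Lambda}v\sum_{a=1}^q\varphi_{2a}(s)G_a .
\end{aligned}
$$

These functions are continuous when extended by zero. We add them over all levels and both directions.

**Step 4: the effect of these gains.** A *pass* is a time interval $[t_-,t_+]$ that starts at an upward crossing of $r$ with speed at least $\delta/2$, and ends when $\rho$ reaches $r+\mu$. Since $\ddot\rho$ is bounded, for small $\mu$ each pass is monotone and lasts for time $O(\mu)$. The speed varies by $O(\mu)<\delta$ during it, and the gains just defined vanish outside passes.

Let $z_-=(y_-,\eta_-)$ be the initial state of a pass, and let $p(t)=\int_{t_-}^tk\,d\sigma$. Then

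$$
y(t)=e^{p(t)}y_-+\int_{t_-}^te^{p(t)-p(\sigma)}F_{12}\eta\,d\sigma .\tag{12}
$$

There are three cases.

*(i) $\chi_3$ vanishes throughout the pass.* Then $\ell=0$ and $k\le0$. The transition is $(y,\eta)\mapsto(\zeta y,\eta)$ up to $O(\mu)$, for some $\zeta\in[0,1]$.

In the other two cases $\chi_1\equiv1$. Since $ds=v\,dt$, we have $p(t_+)\le-1/\mu$, and $p(t_+)\le p(\sigma)$ throughout the pass. So (12) gives

$$
\|y(t_+)\|=O(\mu)\big(\|y_-\|+\max\|\eta\|\big).\tag{13}
$$

*(ii) $\chi_3$ is nonzero somewhere, but $\chi_5$ vanishes throughout.* Then $\ell=0$, and the transition is $(y,\eta)\mapsto(0,\eta)$ up to $O(\mu)$.

*(iii) $\chi_5$ is nonzero somewhere.* Then $\chi_3\equiv1$. The choice of $\Lambda$ ensures that $p\ge0$ until $I_{2q+1}$ is reached. By (11), $p=\Lambda+\lambda_a'J+O(\mu)$ while $s\in I_{2a}$. At those times, (12) gives

$$e^{-\Lambda}y=e^{\lambda_a'J}y_-+O(\mu)\big(\|y_-\|+\max\|\eta\|\big).$$

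Substituting this in (7) shows first that $\max\|\eta\|=O(\|z_-\|)$, and then that

$$\eta(t_+)=\eta_-+\chi_5(\dot\rho(t_-))\sum_aG_ae^{\lambda_a'J}y_-+O(\mu)\|z_-\| .$$

Every fast crossing falls under case (iii), with $\chi_5(\dot\rho(t_-))=1$.

By (10) and (13), each pass therefore has a transition matrix within $\varepsilon+O(\mu)$ of a permitted reset (8). For our fixed $h$, the number of crossings in an interval of length $2$ is uniformly bounded. Choose first $\varepsilon$ and then $\mu$ sufficiently small. Then (9) holds for (7) with $\beta/4$ in place of $\beta/2$. The coefficients of (7) are bounded, and fast crossings are less than one time unit apart. Hence (7) is stable. $\square$

### 7.3 Proof of Lemma 1

We begin with the following claim.

**(S)** *The nonempty products of pulses span all matrices that vanish on $\mathcal K$.*

Each $\mathcal Y_i$ is nonzero on $\mathcal X_i$. Hence the pairs $(b,c)\in\mathcal X_i\times\mathcal Y_i$ with $cb\ne0$ are dense, and the pulses span all local matrices. If $j\in\mathbf V_i\cap S$, then $\mathcal Y_i$ is also nonzero on $\mathcal X_j$. Multiplying along a path from $k$ to $i$ thus produces every matrix $bc$ with $b\in\mathcal X_i$ and $c\in\mathcal Y_k$. Strong connectivity proves (S). Note that all these matrices also belong to the span of the words.

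If $|S|=1$, choose a basis $c_1,\dots,c_p$ of $\mathcal Y_i$ and vectors with $c_jb_k=\delta_{jk}$. Then $\Pi_0=\prod_j(I-b_jc_j)$ is the required word.

Now let $|S|\ge2$. Some agent $i$ has a nonzero row $c_0\in\mathcal Y_i$ that involves only $e_i$. It also has a row $c_1$ that involves another agent of $S$. Choose $b_*\in\mathcal X_i$ with $c_0b_*=1$, and put $c_*=c_1-(c_1b_*)c_0$. Then $b_*\notin\mathcal K$, $c_*\ne0$ and $c_*b_*=0$. Therefore

$$
E_*+sZ\ \text{ is a pulse for all }s\in\mathbf R,\qquad E_*=b_*c_0,\quad Z=b_*c_* .\tag{14}
$$

For the rest of the proof, all matrices act on $\mathcal X/\mathcal K$. We must show that the least rank $k$ of a word is zero. Suppose $k\ge1$. Since $I-E$ is singular, we also have $k<\dim(\mathcal X/\mathcal K)$.

If $g$ and $\tilde g$ are words of rank $k$, then so is $\tilde gg$. Hence there is a projection $\pi(g,\tilde g)$ onto $\operatorname{im}g$ along $\ker\tilde g$. Let $\mathcal P$ be the linear span of all these projections.

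Take $\pi=\pi(g,\tilde g)$ and a pulse $E=bc$. Put $P=I-E$ and $\sigma=c\pi b=\operatorname{tr}(\pi E)$. Then $\sigma\ne1$. Otherwise $\pi P$ would annihilate the nonzero vector $\pi b\in\operatorname{im}g$, and $\tilde gPg$ would have rank less than $k$. Applying this observation to every pulse in (14) gives

$$
\operatorname{tr}(YZ)=0\qquad\text{for all }Y\in\mathcal P.\tag{15}
$$

Next,

$$
\pi(Pg,\tilde g)=\pi-\frac{(I-\pi)E\pi}{1-\sigma},\qquad
\pi(g,\tilde gP)=\pi-\frac{\pi E(I-\pi)}{1-\sigma}.
$$

The first right-hand side annihilates $\ker\pi$. It fixes $Px$ for $x\in\operatorname{im}\pi$, because $c\pi Px=(1-\sigma)cx$. The second fixes $\operatorname{im}\pi$. It annihilates $\ker(\pi P)$, because there $\pi x=\pi b\,cx$ and $c(I-\pi)x=(1-\sigma)cx$. This verifies both identities.

Subtracting them shows that $[E,\pi]\in\mathcal P$. Thus $\mathcal P$ is invariant under commutation with the Lie algebra $\mathfrak g$ generated by the pulses.

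For a pulse $E$ and $Y\in\mathfrak g$,

$$[E,Y]+[E,[E,Y]]=2EY-2EYE ,$$

and $EYE$ is a multiple of $E$. So $EY\in\mathfrak g$. By (S), $\mathfrak g$ contains every matrix on $\mathcal X/\mathcal K$.

Consequently $\mathcal P$ is a Lie ideal of the full matrix algebra. It contains a nonscalar projection, so it contains all matrices of trace zero. Now (15) forces $Z$ to be scalar. This is impossible, since $Z$ has rank one on a space of dimension at least two. Hence some word maps $\mathcal X$ into $\mathcal K$. $\square$

### 7.4 Proof of Lemma 2

Let $\mathcal H$ be the space of matrices that vanish on $\mathcal K$ and take values in $\mathcal K$. The projections onto $\mathcal K$ form the affine space $\Pi_0+\mathcal H$. If $\mathcal H=\{0\}$, the single word $\Pi_0$ suffices. Otherwise, let $d=\deg\Pi$, and let $\mathcal H_d$ be the space of $\mathcal H$-valued polynomials of degree at most $d$.

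Consider the timed words

$$
W(\xi;s)=\Pi_0\,g_2\,(I-E-sZ)\,g_1\,R\,g_0 .\tag{16}
$$

Here $g_0,g_1,g_2$ are words, possibly empty, and $E+sZ$ is any line of pulses. The factor $R$ is either $I-\tilde E$ or $I-\tilde E+\xi^\kappa\tilde E$, where $\tilde E$ is a pulse and $0\le\kappa\le d$.

Each expression (16) is an affine function of $s$ with values in $\Pi_0+\mathcal H_d$. Up to sign, the slopes for the two choices of $R$ differ by

$$
\xi^\kappa\,\Pi_0g_2Zg_1\tilde Eg_0 .\tag{17}
$$

These differences span $\mathcal H_d$. For $|S|\ge2$, use the line (14). By (S), the vectors $\Pi_0g_2b_*$ span $\mathcal K$, and the rows $c_*g_1\tilde Eg_0$ span the annihilator of $\mathcal K$. For $|S|=1$, take $g_j=I$, $E=\tilde E=bc$ and $Z=b_1c$ with $b_1\in\mathcal K$. Then (17) equals $\xi^\kappa b_1c$.

Select finitely many expressions $W_1,\dots,W_q$ whose slopes span $\mathcal H_d$. As $(s_1,\dots,s_q)$ varies, the average $\frac1q\sum_aW_a(\cdot\,;s_a)$ runs through all of $\Pi_0+\mathcal H_d$. $\square$

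### 7.5 Proof of Theorem 2

**Step 1: the schedule.** By uniform approximation and (R), we may assume that $\Pi$ has the following form. The interval $\Gamma$ is divided into finitely many subintervals. On each of them,

$$\Pi(r,v)=\Pi^\pm(e^{-1/|v|})\qquad\text{for }\pm v>0,$$

where $\Pi^\pm$ are polynomials with values in $\Pi_0+\mathcal H$. By Lemma 2, $\Pi^\pm=\frac1q\sum_aW_a^\pm$. Repeating the lists if necessary, we use the same $q$ for both signs and all subintervals.

Let $h\in(0,1)$ be small. For each $jh\in\Gamma$, place a *block* on $[jh,jh+h^2]$. Use the lists of the subinterval containing $jh$, and the index $a\equiv j\pmod q$. The block consists of equal slots, one for each factor of $W_a^+$ and $W_a^-$. Its left part contains the factors of $W_a^+$, arranged to act in the correct order from left to right. Its right part contains those of $W_a^-$, arranged to act in the correct order from right to left.

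On a slot of width $d$, set

$$
U_h=\frac{\kappa}{d}E\ \text{ for a factor }I-(1-\xi^\kappa)E,\qquad
U_h=\frac1{hd}E\ \text{ for a factor }I-E .
$$

Set $U_h=0$ outside the blocks. Let $\Xi_h(t,s)$ be the transition matrix of $\dot e=-U_h(\rho)e$.

**Step 2: bounds that allow reversals.** By (5), a stay of any duration in one slot has a uniformly bounded transition matrix, which fixes $\mathcal K$ pointwise. Crossing a slot takes time at least $d/\nu$. So crossing a slot for $I-E$ produces that factor up to $O(\epsilon_h)$, where $\epsilon_h=e^{-1/(\nu h)}$.

Call a monotone passage through a whole block a *sweep*. Each word (16) ends by applying $\Pi_0$. Hence, whatever the speed profile, the matrix of a sweep relative to $\mathcal K\oplus\mathcal K^\perp$ has the form

$$\begin{bmatrix}I&O(1)\\0&O(\epsilon_h)\end{bmatrix}.$$

For small $h$, products of any number of such matrices are uniformly bounded, by summing a geometric series.

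An interval of monotonicity contains consecutive sweeps and at most two incomplete passages. By Lemma 3(i), there are therefore constants $b_T$, independent of $\rho$ and of small $h$, such that

$$
\|\Xi_h(t,s)\|\le b_T\qquad(0\le t-s\le T).\tag{18}
$$

For small $h$, every time interval longer than $m_1\theta(2h)$ contains a sweep. Let $s^+$ be the end of the first sweep after time $s$. Then $s^+-s\to0$ uniformly as $h\to0$. The matrix $\Xi_h(s^+,s)$ is within $O(\epsilon_h)$ of a matrix with range in $\mathcal K$. Later transitions fix $\mathcal K$, so (18) gives

$$
\Xi_h(t,s)=\Xi_h(s^+,s)+O(\epsilon_h)\qquad(s^+\le t\le s+T).\tag{19}
$$

**Step 3: averaging.** Choose $T$ such that the transition matrices of (6) over $[0,T]$ have norm at most $1/(2b_1)$. The fundamental matrix of (4), with $U=U_h$, satisfies

$$
\Phi_h(t)=\Xi_h(t,0)+\int_0^t\Xi_h(t,s)F(\rho(s))\Phi_h(s)\,ds .\tag{20}
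$$

We claim that $\|\Phi_h(T)\|\le3/4$ for all $\rho\in\mathcal R$ and all small $h$.

Suppose not, and take violating sequences $h_k\to0$ and $\rho^k\in\mathcal R$. Denote the corresponding matrices by $\Xi_k$ and $\Phi_k$. After passing to a subsequence, $\rho^k\to\rho\in\mathcal R$. By (19), we may also assume that $\Xi_k(t,0)\to\Theta$ for every $t\in(0,T]$, where $\operatorname{im}\Theta\subset\mathcal K$ and $\|\Theta\|\le b_1$.

For each fixed $t\in(0,T]$, we have

$$
\Xi_k(t,\cdot)\rightharpoonup\Pi(\rho(\cdot),\dot\rho(\cdot))\qquad\text{weakly in }L_2[0,t].\tag{21}
$$

By (18), it is enough to check this on compact subintervals of $(0,t)$ where $\dot\rho\ne0$ and $\rho$ avoids the subdivision points of $\Gamma$. On such an interval, the blocks occupy a fraction $O(h_k)$ of the time. Any $q$ successive gaps between blocks take equal times, up to a factor $1+O(h_k)$.

If $s$ lies in the gap preceding a block with index $a$, then (5) and (19) give

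$$\Xi_k(t,s)=W_a^\pm\big(e^{-1/|\dot\rho(s)|}\big)+o(1)$$

uniformly, where the sign is that of $\dot\rho$. The other word in the block has no effect in the limit, because the first one has range $\mathcal K$. Averaging over $a$ proves (21).

Let $Y$ solve

$$Y(t)=\Theta+\int_0^t\Pi(\rho,\dot\rho)F(\rho)Y\,ds .$$

Its columns solve (6), so $\|Y(T)\|\le1/2$. Subtracting this equation from (20) gives

$$\Phi_k(t)-Y(t)=r_k(t)+\int_0^t\Xi_k(t,s)F(\rho^k)(\Phi_k-Y)\,ds .$$

The remainders $r_k$ are uniformly bounded. By (21), $r_k(t)\to0$ for each $t>0$. Gronwall's inequality and dominated convergence imply $\Phi_k(T)\to Y(T)$, which is a contradiction.

Thus $U_h$ is stabilizing for some $h$. It is piecewise constant, with values in the linear space of local matrices. By (R), it can be replaced by a continuous function, and then by a polynomial, with values in the same space. $\square$

### 7.6 Proofs of Theorem 3 and its corollaries

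**(a) implies (b).** The protocol (2) is a general protocol.

**(b) implies (c).** Let $e$ be a hidden motion of $S$. Set $x\equiv0$ and $x_i=-e_i$ for $i\in S$. Set $x_j\equiv0$ for all agents outside $S$ from which $S$ is reachable.

Each agent $i\in S$ then observes $y_i=C_ix_i$ and $v_{ij}=H_{ij}x_i$. These are exactly its observations in a synchronized network whose reference is $x_i(\cdot)$. It therefore applies $u_i=0$. The upstream agents receive nothing from $S$, and they also apply zero inputs.

By uniqueness, these trajectories are the actual motion of $S$ and its upstream agents. Thus $e$ occurs as the error of $S$ under every general protocol, and (b) forces $e(t)\to0$.

**(c) implies (a).** Fix $S$ and put $F=I\otimes A$. We first show that $(F,\mathcal C_S)$ is detectable.

By analyticity, a solution with $\mathcal C_Se=0$ on an interval is a hidden motion. The pairs $(\rho,e(0))$ that generate hidden motions with $\|e(0)\|=1$ form a compact set. For each pair, $\|e(t)\|<1/2$ at some positive time, and the inequality persists for nearby pairs. A finite cover shows that every hidden motion halves its norm within a common time. Shifts of hidden motions are hidden, so iteration gives detectability.

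If $S$ is not grounded, then $\mathbf 1\otimes z$ is hidden for every solution of $\dot z=A(\rho)z$. In this case (4) is stable with $U=0$.

If $S$ is grounded, consider the analytic pair

$$\big(\Pi_0F|_{\mathcal K},\ \mathcal C_SF|_{\mathcal K}\big).$$

Suppose that $z\in\mathcal K$, $\dot z=\Pi_0Fz$ and $\mathcal C_SFz=0$. Then $Fz\in\mathcal K$, so $\dot z=Fz$ and $\mathcal C_Sz=0$. Hence this pair is detectable.

Theorem 1 gives a stabilizing gain $L(r,v)$ with range in $\mathcal K$. Then

$$\Pi(r,v)=\Pi_0+L(r,v)\mathcal C_S$$

is a continuous family of projections onto $\mathcal K$ for which (6) is stable. If $\mathcal K=\{0\}$, simply take $\Pi=0$. Theorem 2 now gives polynomial gains that stabilize (4).

Order the components so that the full error system is block triangular. Its diagonal blocks are stable and its other blocks are bounded, so it is stable. The disturbances enter through bounded matrices. Hence

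$$\|\mathbf e(t)\|\le ce^{-\omega t}\|\mathbf e(0)\|+c\int_0^te^{-\omega(t-s)}\|\mathbf w(s)\|\,ds ,$$

uniformly over $\mathcal R$. All three properties in Definition 1 follow. $\square$

**Proof of Corollary 1.** Replacing $A$ by $A+\alpha I$ multiplies by $e^{\alpha t}$ both the hidden motions and the undisturbed errors under (2). So the first assertion follows from Theorem 3. The second holds because every hidden motion occurs under every general protocol. $\square$

**Proof of Corollary 2.** Along any trajectory, write $\phi(x)-\phi(x_i)=\Theta_i(t)e_i$, where $\Theta_i$ is measurable and bounded by the Lipschitz constant. This replaces $F$ by a block diagonal measurable matrix with a known bound.

Since $\mathcal K=\{0\}$, every component is grounded. Use the schedule $U_h$ of Section 7.5 with the single word $\Pi_0=0$. By (18), (20) and Gronwall's inequality, $\Phi_h$ is uniformly bounded on $[0,1]$. By (19), $\Xi_h(1,s)=O(\epsilon_h)$ for $0\le s<1-m_1\theta(2h)$. So (20) gives $\Phi_h(1)\to0$, uniformly over $\mathcal R$ and over all such matrices $F$. Polynomial approximation and the block triangular argument then apply as before. $\square$

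## References

1. B. D. O. Anderson and J. B. Moore. Time-varying feedback laws for decentralized control. *IEEE Trans. Automat. Contr.*, 26:1133–1139, 1981.
2. P. Apkarian and R. J. Adams. Advanced gain-scheduling techniques for uncertain systems. *IEEE Trans. Control Syst. Technol.*, 6:21–32, 1998.
3. Z. Artstein and G. Weiss. State nullification by memoryless output feedback. *Math. Control Signals Systems*, 17:38–56, 2005.
4. R. W. Brockett. A stabilization problem. In *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.
5. Z. Gong and M. Aldeen. Stabilization of decentralized control systems. *J. Math. Systems, Estimation, and Control*, 7, 1997.
6. P. Facchi and S. Pascazio. Quantum Zeno dynamics: mathematical and physical aspects. *J. Phys. A*, 41:493001, 2008.
7. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
8. H. Kobayashi, H. Hanafusa, and T. Yoshikawa. Controllability under decentralized information structure. *IEEE Trans. Automat. Contr.*, 23:182–188, 1978.
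9. J.-S. Li and N. Khaneja. Ensemble control of Bloch equations. *IEEE Trans. Automat. Contr.*, 54:528–536, 2009.
10. I. Masubuchi and I. Kurata. Gain-scheduled control via filtered scheduling parameters. *Automatica*, 47:1821–1826, 2011.
11. S. M. Meerkov. Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Contr.*, 25:755–762, 1980.
12. T. J. Meijer, V. S. Dolk, and W. P. M. H. Heemels. Efficient Lyapunov-based stabilizability and detectability tests: from LTI to LPV systems. arXiv:2303.10633.
13. S. Park and N. C. Martins. A class of LTI distributed observers for LTI plants: necessary and sufficient conditions for stabilizability. arXiv:1401.0926.
14. L. Sacchelli, L. Brivadis, U. Serres, and I. Ben Yaacov. Output feedback stabilisation of bilinear systems via control templates. arXiv:2403.01869.
15. Z. Sun. A time-varying matrix solution to the Brockett decentralized stabilization problem. arXiv:2303.15924.
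16. M. Tranninger, R. Seeber, M. Steinberger, M. Horn, and C. Pötzsche. Detectability conditions and state estimation for linear time-varying and nonlinear systems. arXiv:2106.13461.
17. V. Ugrinovskii. Conditions for detectability in distributed consensus-based observer networks. *IEEE Trans. Automat. Contr.*, 58:2659–2664, 2013.
18. V. Ugrinovskii. Detectability of distributed consensus-based observer networks: an elementary analysis and extensions. arXiv:1409.2119.
19. V. Ugrinovskii. Gain-scheduled synchronization of parameter varying systems via relative $H_\infty$ consensus with application to synchronization of uncertain bilinear systems. arXiv:1406.5622, 2014.
20. L. Wang and A. S. Morse. A distributed observer for a time-invariant linear system. *IEEE Trans. Automat. Contr.*, 63:2123–2130, 2018.
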